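\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}

\newcommand{\eproof}{\hfill\rule{2mm}{2mm}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Limits of Structural Consensus and of Privacy by Random Weights in Directed Leader-Following Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Encrypted consensus algorithms hide states behind secret time-varying coupling weights. They therefore need structural consensus, that is, consensus for all weights in a range $[1-\delta,1+\delta]$, $0<\delta<1$. This paper studies how much instability such weights permit and what they can hide. The agents are identical single-input linear systems in a known directed leader-following network, and they exchange a scalar minimum-phase output of relative degree one. Let $M$ be the product of the moduli of the unstable eigenvalues. Linear protocols achieve structural consensus if and only if $M<1/\delta$. Nonlinear protocols achieve it whenever $M<1+1/\delta$. If followers can relay messages within a sampling period, then $M<1+d/\delta$ suffices, where $d$ is the least number of the leader's edges upstream of a follower. On every such network, this last condition is necessary for agents with one unstable mode, and necessary up to a factor $2\mathrm{e}$ for all agents. The followers' initial states enter no message. In exact real arithmetic, a nonzero mode $\lambda$ of an observable leader with eigenvalues $\lambda_i$ can be hidden from $d$ actively probing neighbors, by some range and law of the weights, if and only if $\prod_i\max\{1,|\lambda_i/\lambda|\}>d+1$.
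\end{abstract}

\end{frontmatter}

\section{Introduction}

Consensus of multi-agent systems (MASs) under time-varying coupling is well understood when the agents have no exponentially unstable modes. First order agents were treated in \cite{jadbabaie,moreau}, and linear agents that exchange controller states in \cite{scardovi}. For unstable agents, the decisive quantity is the Mahler measure $M$, the product of the moduli of the unstable eigenvalues. It was related to the spectrum of a constant Laplacian in \cite{youxie,hengster}. Sufficient conditions for unstable agents on switching networks were recently given in \cite{chenliuhuang}.

In encrypted consensus, the weights are varied on purpose. Paillier encryption \cite{paillier} lets an agent obtain the difference between a neighbor's output and its own, multiplied by a weight that it does not know. This mechanism was developed for undirected networks in \cite{ruan,fang2018}. Fang, Chen and Zamani \cite{fang2022} carried it over to directed leader-following networks, and gave the name \emph{structural consensus} to consensus under all variations of the weights within a given range. They proposed gain conditions for a static linear law with first and second order agents, and argued for privacy by counting equations and unknowns. Two basic questions remain. How wide can the range be before no protocol reaches consensus? Which part of a state do the weights really hide?

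The closest results concern a single feedback loop. Under a relative gain uncertainty $\delta$, a single-input plant is quadratically stabilizable exactly when $M<1/\delta$ \cite{eliamitter,fuxie}. The mean square counterpart for random gains and linear controllers is in \cite{elia}. For a scalar plant with a random measurement gain, Ding, Peres, Ranade and Zhai \cite{ding} showed that nonlinear controllers can do strictly better than linear ones, and that all controllers fail when the plant is unstable enough. Their two bounds do not match. The data-rate theorem \cite{tatikonda} does not settle the matter, because the messages here are real numbers and the leader has no encoder.

This paper addresses both questions for single-input linear agents of any order, whose exchanged output is minimum phase and of relative degree one. We first show that $M<1/\delta$ is the exact limit of all linear protocols on every leader-following graph, even with unbounded memory and time-varying coefficients. The main result is that nonlinear protocols pass this limit. They succeed whenever $M<1+1/\delta$, and whenever
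\[
M<1+\frac{d}{\delta}
\]
if the followers can relay messages within a sampling period. Here $d\geq1$ is an explicit index of the graph. On every graph, the constant $1+d/\delta$ is the best possible: the condition is necessary for agents with one unstable mode. For arbitrary agents it is necessary up to a factor that is less than $2\mathrm e$ and tends to one as $\delta\to1$. An example shows that no condition on $M$ alone can be exact for all agents.

The same constant governs privacy. We show that $d$ probing neighbors can reconstruct a mode of the leader's initial state if the Mahler measure, computed relative to that mode, is less than $1+d/\delta$. If this measure exceeds $d+1$, then sufficiently wide log-uniform weights prevent exact reconstruction forever, under every probing strategy. The privacy results assume observability and exact real arithmetic.

The protocol is a set-membership estimator \cite{bertsekas} with a zooming step in the spirit of \cite{brockett}. Its analysis borrows from contextual search \cite{liu} the idea of measuring a convex set by the volumes of its neighborhoods at several scales. There it is enough to reduce one of these volumes by some constant factor. Here the set is stretched by the unstable dynamics at each step, and any loss in the factor would lower the threshold. We therefore combine all scales in one homogeneous Lyapunov function, and prove an isoperimetric inequality that lets the same probes serve all scales at once. A dual function gives the privacy result.

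Section~\ref{sec-problem} sets up the model and the two problems. The limits of structural consensus are derived in Section~\ref{sec-consensus}, and the encrypted implementation and its privacy are the subject of Section~\ref{sec-crypto}. Examples and concluding remarks follow in Sections~\ref{sec-examples} and \ref{sec-conclusion}.

\section{Problem Formulation}\label{sec-problem}

Let $G$ be a directed graph on the agents $1,\dots,N$, $N\ge2$, and let $\mathcal N_i$ be the set of agents with an edge to $i$. The topology is leader-following: agent $1$, the leader, has no incoming edge and has a directed path to every other agent. The other agents are followers. The dynamics are
\begin{align}\label{agent}
x_i[k+1]=Ax_i[k]+Bu_i[k],\quad y_i[k]=Kx_i[k],\quad i=1,\dots,N,
\end{align}
with $x_i\in\mathbb R^{n_x}$, $u_i,y_i\in\mathbb R$ and $u_1=0$. At time $k$, agent $i$ can obtain the messages
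\begin{align}\label{message}
m_{ij}[k]=a_{ij}[k]\,(y_j[k]-y_i[k]),\quad j\in\mathcal N_i .
\end{align}
The receiver knows only that the weights satisfy
\begin{align}\label{weights}
a_{ij}[k]\in[1-\delta,1+\delta],\quad 0<\delta<1.
\end{align}
Known nominal weights can be divided out, so $\delta$ is a relative spread. We write $R=(1+\delta)/(1-\delta)$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
$KB=1$, and $A_0=A-BKA$ has spectral radius $r_0<1$.
\end{assumption}

\begin{remark}
The row $K$ is a design choice, and a suitable one exists for every stabilizable pair with $B\neq0$. Put the controllable part in companion form, with the input acting on the first coordinate, and let $K$ select that coordinate. The messages of \cite{fang2022} are covered. Up to scaling, they have $K=1$ for first order agents and $K=(\gamma_1/\gamma_2,1)$, $0<\gamma_1<\gamma_2$, for second order agents. Note also that an unobservable eigenvector of $A$ is an eigenvector of $A_0$ with the same eigenvalue. Hence all eigenvalues of modulus greater than $r_0$ are observable.
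\end{remark}

For a follower $i$, let $\mathcal U_i$ consist of $i$ and all followers with a directed path to $i$.

\begin{definition}
A protocol is \emph{local} if each $u_i[k]$ is a function of the states of agent $i$ and the messages it has received up to time $k$. It is \emph{relaying} if $u_i[k]$ may depend on these data for all agents in $\mathcal U_i$. The functions may depend on $k,i,A,B,K,G$ and $\delta$. The protocol is \emph{linear} if they are linear in the data.
\end{definition}

\begin{definition}
A protocol achieves \emph{structural consensus} if $x_i[k]-x_1[k]\to0$ for all $i$, all initial states and all weight sequences satisfying \eqref{weights}.
\end{definition}

The first task is to decide when such a protocol exists. The answer involves the eigenvalues $\lambda_1,\dots,\lambda_{n_x}$ of $A$ through
\begin{align}\label{mahler}
M(r)=\prod_{i=1}^{n_x}\max\{1,|\lambda_i|/r\},\quad M=M(1),
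\end{align}
and the graph through
\begin{align}\label{index}
d(G)=\min_{2\le i\le N}\#\{j\in\mathcal U_i:\ 1\in\mathcal N_j\}.
\end{align}
The function $M(r)$ is continuous and nonincreasing for $r>0$. The index $d(G)$ equals one for acyclic graphs. It equals the leader's out-degree if the followers are strongly connected.

\begin{remark}\label{rem-rate}
For $r_0<r\le1$, dividing the states by $r^k$ replaces $A$ by $A/r$ and preserves Assumption~\ref{ass} and the protocol classes. Thus each consensus result below, applied to $A/r$ and $M(r)$, is a result on the stronger requirement $r^{-k}(x_i[k]-x_1[k])\to0$.
\end{remark}

The second task concerns privacy. The followers' initial states will be kept out of the messages altogether, so the question is what the weights do for the leader. Suppose that $d$ of its out-neighbors collude. At time $k$ they submit numbers $t_1[k],\dots,t_d[k]$ in place of their outputs, and receive
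\begin{align}\label{probe}
m_l[k]=a_l[k]\,(y[k]-t_l[k]),\quad l=1,\dots,d,
\end{align}
where $y=y_1$ and $a_l[k]\in[1-\delta,1+\delta]$. We call the $t_l[k]$ \emph{probes}. A \emph{strategy} gives them as Borel functions of the earlier messages. Let $x^\lambda$ be the component of $x_1[0]$ in the real generalized eigenspace of an eigenvalue $\lambda$.

\begin{definition}
The mode $\lambda$ is \emph{disclosed} if, under some strategy, $x^\lambda$ can be computed as a limit from the messages, for all initial states and all admissible weights. It is \emph{protected} by a probability law of the weights if the following holds for every strategy: whenever $x_1[0]$ has a density and is independent of the weights, the conditional law of $x^\lambda$ given all messages almost surely has a density.
\end{definition}

In particular, any estimate of a protected mode is exact with probability zero.

\section{Structural Consensus}\label{sec-consensus}

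We begin by reducing consensus to the choice of probes. If follower $i$ computes a number $t_i[k+1]$ at time $k$, then the input
\begin{align}\label{input}
u_i[k]=t_i[k+1]-KAx_i[k]
\end{align}
gives $y_i[k+1]=t_i[k+1]$. Moreover, $e_i=x_i-x_1$ satisfies
\begin{align}\label{error}
e_i[k+1]=A_0e_i[k]+B(y_i[k+1]-y_1[k+1]).
\end{align}
So $t_i[k]-y_1[k]=O(r^k)$ implies $e_i[k]=O(r^k)$ when $r>r_0$. The protocols constructed below start exchanging messages at $k=1$; when describing their probes, we count time from that instant. A sequence $y$ is called \emph{$r$-regular} if $y[k]=KA^kx+O(r^k)$ for some $x$.

The next lemma gives coordinates in which the dynamics, divided by $\rho$, stretch only the measured direction.

\begin{lemma}\label{lem-normal}
Let $\rho>0$. Suppose that $A$ has $n\ge1$ eigenvalues of modulus greater than $\rho$, all observable from $K$. On their invariant subspace there are coordinates in which $K$ acts as $c^\T$, with $\|c\|=1$, and $A$ acts as
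\begin{align}\label{normal}
F=\rho QD,\quad D=\Id+(\gamma-1)cc^\T,\quad \gamma=M(\rho),
\end{align}
where $Q$ is orthogonal.
\end{lemma}

\noindent{\it Proof:}
Let $F,C$ be the restrictions of $A,K$, and let $W=F/\rho$. The matrix $P=\sum_{j\ge1}(W^{-j})^\T C^\T CW^{-j}$ is positive definite and satisfies $W^\T PW=P+C^\T C$. In coordinates with $P=\Id$, this reads $W^\T W=\Id+C^\T C$. The polar decomposition of $W$ gives \eqref{normal} with $c=C^\T/\|C\|$ and $\gamma=|\det W|=M(\rho)$. A scalar change of coordinates makes $\|C\|=1$.
\eproof

For $r>\rho$, an $r$-regular sequence therefore has the form
\begin{align}\label{signal}
y[k]=c^\T F^k\theta+v[k],\quad \theta\in\mathbb R^n,\quad v[k]=O(r^k).
\end{align}
If $n=0$, zero probes track it with error $O(r^k)$. We omit this trivial case from the constructions.

\subsection{Linear Protocols}

\begin{theorem}\label{thm-linear}
Consider the MAS \eqref{agent}--\eqref{weights} on a leader-following graph under Assumption~\ref{ass}. If $M<1/\delta$, a linear local protocol achieves structural consensus. If $M\ge1/\delta$, no linear protocol, local or relaying, does.
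\end{theorem}

\noindent{\it Proof:}
Let $M<1/\delta$, and choose $r_0<\rho<r<1$ with $\gamma=M(\rho)<1/\delta$. For a signal \eqref{signal} and one probe, use
\[
t[k]=c^\T z[k],\quad z[k+1]=F(z[k]+c\,m[k]),\quad z[0]=0.
\]
The error $\tilde z[k]=F^k\theta-z[k]$ obeys
\[
\tilde z[k+1]=F(\Id-a[k]cc^\T)\tilde z[k]-a[k]Fc\,v[k].
\]
By \eqref{normal}, $\|F(\Id-a[k]cc^\T)\|\le\rho\max\{1,\gamma\delta\}=\rho$. Thus $t[k]-y[k]=O(r^k)$, and $t$ is again $r$-regular. Let each follower apply this rule and \eqref{input} to its parent in a spanning tree. Induction along the tree and \eqref{error} give consensus.

Conversely, let $M\ge1/\delta$ and suppose that a linear protocol succeeds. Use Lemma~\ref{lem-normal} with $\rho=1$. Start the followers at zero and the leader at a point $\theta$ of the unstable subspace, and put a common weight $a[k]$ on all edges. Then $e_2[k]=E_k(a)\theta$, where the matrix $E_k(a)$ is continuous on the compact space $[1-\delta,1+\delta]^{\mathbb N}$ and tends to zero pointwise. By Baire's theorem, $\sup_k\|E_k\|$ is bounded on a nonempty open set that restricts only finitely many weights, say those before time $k_0$.

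Take $\theta$ standard Gaussian, and take the weights independent of each other and of $\theta$. Before $k_0$, let them be uniform on small intervals, so that the sequence lies in this open set. From $k_0$ on, let $a[k]=1\pm\delta$ with probabilities $(1\mp\delta)/2$. Bounded convergence gives $\E\|e_2[k]\|^2\to0$.

Let $\mathcal L_k$ be the linear span, in $L^2$, of all messages before time $k$. It contains the entries of all followers' states at time $k$. Let $\tilde\xi$ be the error of the orthogonal projection of $F^k\theta$ on $\mathcal L_k$, and put $P_k=\E\tilde\xi\tilde\xi^\T$. Then $P_k\to0$. With $a=a[k]$, \eqref{message} gives
\[
\mathcal L_{k+1}\subset\mathcal L_k+a\mathcal L_k+\mathbb R\,a\,c^\T\tilde\xi .
\]
By independence, both $\tilde\xi$ and $a\,c^\T\tilde\xi$ are orthogonal to $\mathcal L_k+a\mathcal L_k$. Projecting on the larger space yields
\[
P_{k+1}\succeq F\Big(P_k-\frac{(\E a)^2}{\E a^2}\,\frac{P_kcc^\T P_k}{c^\T P_kc}\Big)F^\T,
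\]
and hence $\det P_{k+1}\ge M^2\big(1-(\E a)^2/\E a^2\big)\det P_k$. The factor in parentheses is positive for all $k$. It equals $\delta^2$ for $k\ge k_0$, since then $\E a=\E a^2=1-\delta^2$. As $M\delta\ge1$, this contradicts $P_k\to0$.
\eproof

\begin{remark}
The sufficient part is the sector bound of \cite{eliamitter,fuxie} applied along a tree. The necessary part adapts the mean square limitations of \cite{elia,ding} to a least favorable law of the weights. The convergence arguments of \cite{fang2022} bound the eigenvalues of each frozen closed-loop matrix. Such bounds do not by themselves control matrix products, and we do not rely on them.
\end{remark}

\subsection{Nonlinear Protocols}\label{ssec-nonlinear}

Fix an integer $d\ge1$ and put
\[
\Lambda=1+d/\delta .
\]
Three lemmas lead to the main theorem. They use the following description of the information in a message.

A message $m$ for a probe $t$ says exactly that $y$ lies in the interval
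\[
J(m,t)=\{t+m/a:\ 1-\delta\le a\le1+\delta\}.
\]
An interval $I=[z-h,z+h]$ is contained in $J(m,t)$ for some $m$ if and only if
\begin{align}\label{unresolved}
h\le\delta|z-t|.
\end{align}
In this case we say that $I$ is \emph{unresolved} by $t$. The \emph{dilation} of $I$ is $[z-h/\delta,z+h/\delta]$.

We need three standard facts. First, the image of the uniform law on a convex body under a nonzero linear functional has a log-concave density \cite{prekopa}. Second, the survival function $S$ of a nonnegative variable with a log-concave density is log-concave \cite{prekopa}; as $S(0)=1$, this gives
\begin{align}\label{survival}
S(\alpha s)\le S(s)^\alpha,\quad \alpha\ge1,\ s\ge0.
\end{align}
Third, the composition of a log-concave density with its quantile function is positive and concave on $(0,1)$ \cite{bobkov}.

The first lemma is a variant, with geometric means in place of minima, of the one-dimensional isoperimetric inequality in \cite{lovasz}.

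\begin{lemma}\label{lem-iso}
Let $\mu$ be a probability law on $\mathbb R$ with a log-concave density. Let $I_0,\dots,I_d$ be compact intervals, ordered from left to right, whose dilations are pairwise disjoint. Then the masses $p_l=\mu(I_l)$ satisfy
\begin{align}\label{iso}
\frac{p_0+p_d}{2}+\frac1\delta\sum_{l=1}^d\sqrt{p_{l-1}p_l}\le1 .
\end{align}
\end{lemma}

\noindent{\it Proof:}
Take two consecutive intervals, with masses $p,q$ and total length $s$. Let the gap between them have length $g$ and mass $b$. It suffices to prove $(p+q)/2+b\ge\sqrt{pq}/\delta$ and to sum over the $d$ gaps. We may assume $p,q>0$. Disjointness of the dilations gives $1+2g/s>1/\delta$, so $g,b>0$, and it is enough to show
\begin{align}\label{gap}
b+\Delta\ge\frac{2g}{s}\sqrt{pq},\quad \Delta=\tfrac12(\sqrt p-\sqrt q)^2 .
\end{align}

Let $\varphi$ be the density composed with the quantile function. The distance between two quantiles is the integral of $1/\varphi$ between the corresponding levels. Let $f_0,f_1$ be the densities at the left and right ends of the gap. After a reflection we may assume $f_0\le f_1$, with $p$ the mass on the left. Put $\sigma=(f_1-f_0)/b$. The concave function $\varphi$ lies above its chord over the gap, and below the extension of this chord elsewhere. Since the logarithmic mean is at least the geometric mean, the first property gives
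\[
g\le\int_0^b\frac{du}{f_0+\sigma u}\le\frac{b}{\sqrt{f_0f_1}} .
\]
The second property and Jensen's inequality give
\[
s\ge\frac{p}{f_0-\sigma p/2}+\frac{q}{f_1+\sigma q/2}\ge\frac{2\sqrt{pq}}{\sqrt\Pi},
\]
where both denominators are positive and $\Pi$ is their product.

If $\sigma>0$, the Cauchy--Schwarz inequality yields
\[
\frac q2\le\Big(\sqrt{p/2}+\sqrt\Delta\Big)^2\le\frac p2\,\frac{f_1}{f_0}+\Delta\,\frac{f_1}{f_1-f_0}.
\]
With $\alpha=\sigma p/(2f_0)\in[0,1)$, it follows that
\[
\Pi\le f_0f_1(1-\alpha)(1+\alpha+\Delta/b)\le f_0f_1(1+\Delta/b)^2 .
\]
This also holds if $\sigma=0$. The bounds on $g$, $s$ and $\Pi$ together give \eqref{gap}.
\eproof

Next we introduce the Lyapunov function. Let $\Ball$ be the closed unit ball of $\mathbb R^n$ and let $0<\kappa<1$. For a nonempty compact convex set $X$, define
\begin{align}\label{psi}
\Psi(X)=\int_0^\infty\log\frac{\vol(X+\varepsilon\Ball)}{\vol(\varepsilon\Ball)}\;\varepsilon^{\kappa-1}\,d\varepsilon .
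\end{align}
This function is finite, monotone under inclusion and invariant under isometries, and $\Psi(sX)=s^\kappa\Psi(X)$. Comparison with a segment and a ball shows that $\Psi(X)$ lies between two positive constant multiples of $(\diam X)^\kappa$. If $0\in X$, then $X+(\varepsilon+s)\Ball\subset(1+s/\varepsilon)(X+\varepsilon\Ball)$. Hence, for every $X$,
\begin{align}
\vol(X+(\varepsilon+s)\Ball)&\le(1+s/\varepsilon)^n\vol(X+\varepsilon\Ball),\label{grow}\\
\Psi(X+s\Ball)&\le\Psi(X)+s^\kappa\Psi(\Ball).\label{subadd}
\end{align}

Now let $X$ be a convex body, and let $c,D,\gamma$ be as in \eqref{normal}. Let $w$ be the length of the interval $H=c^\T X$. For $\varepsilon\ge0$, let $\mu_\varepsilon$ be the law of $c^\T x$ when $x$ is uniform on $X+\varepsilon\Ball$. Its density is log-concave. It is at most $n/w$, because the body contains two cones over any section orthogonal to $c$, of total height at least $w$. For a compact interval $I$ that meets $H$, put
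\[
X_I=\{x\in X:\ c^\T x\in I\},\quad
L(\varepsilon)=\log\frac{\vol(DX_I+\varepsilon\Ball)}{\vol(X+\varepsilon\Ball)} .
\]
Then, for all $\varepsilon>0$,
\begin{align}
L(\varepsilon)&\le\log\gamma+\log\big(\mu_\varepsilon(I)+2n\varepsilon/w\big),\label{small}\\
L(\varepsilon)&\le n\gamma w/\varepsilon .\label{large}
\end{align}
For \eqref{small}, note that $DX_I+\varepsilon\Ball\subset D(X_I+\varepsilon\Ball)$ and that $c^\T$ maps $X_I+\varepsilon\Ball$ into $I+[-\varepsilon,\varepsilon]$. For \eqref{large}, note that $DX$ lies in a translate of $X+\gamma w\Ball$, and use \eqref{grow}.

\begin{lemma}\label{lem-step}
Let $1\le\gamma<\Lambda$. There exists $\kappa\in(0,1)$, depending only on $n,\gamma,d,\delta$, with the following property. For every convex body $X\subset\mathbb R^n$ there are probes $t_1,\dots,t_d\in H=c^\T X$ such that
\[
\Psi(DX_I)\le\Psi(X)
\]
for every compact interval $I\subset H$ that is unresolved by all of them.
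\end{lemma}

\noindent{\it Proof:}
Choose $\tau\in(0,1)$ such that $\omega=1/\Lambda+\sqrt{2\tau}$ satisfies $\gamma\omega<1$. Then choose $\kappa$ so small that
\begin{align}\label{kappa}
\frac{\log(\gamma\omega)}{\kappa}+\frac{2n^2\gamma}{\tau(1-\kappa)}\le0 .
\end{align}
Put $\varepsilon_0=\tau w/(2n)$, and let $\pi$ be the probability law on $(0,\varepsilon_0]$ with density proportional to $\varepsilon^{\kappa-1}$. For compact intervals $I\subset H$, define
\[
\nu(I)=\exp\int\log\big(\mu_\varepsilon(I)+\tau\big)\,\pi(d\varepsilon).
\]
Call $I$ \emph{heavy} if $\nu(I)>\omega$. The function $\nu$ is continuous in the endpoints of $I$, and a single point is not heavy.

First, there are no $d+1$ heavy intervals with pairwise disjoint dilations. Suppose there were, and let $p_l=\mu_\varepsilon(I_l)$. Since $(p_{l-1}+\tau)(p_l+\tau)\le p_{l-1}p_l+2\tau$, Lemma~\ref{lem-iso} gives
\[
\frac{(p_0+\tau)+(p_d+\tau)}2+\frac1\delta\sum_{l=1}^d\sqrt{(p_{l-1}+\tau)(p_l+\tau)}\le1+\Lambda\sqrt{2\tau}=\Lambda\omega .
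\]
Integrate against $\pi$. By Jensen's inequality, the left side becomes at least
\[
\frac{\nu(I_0)+\nu(I_d)}2+\frac1\delta\sum_{l=1}^d\sqrt{\nu(I_{l-1})\nu(I_l)}>\Lambda\omega,
\]
which is a contradiction.

Next, select the probes greedily. Let $\mathcal F_1$ consist of the dilations of the heavy intervals, intersected with $H$. Let $t_l$ be the infimum of the right endpoints in $\mathcal F_l$, or $\max H$ if $\mathcal F_l$ is empty. Let $\mathcal F_{l+1}$ consist of the members of $\mathcal F_l$ that lie strictly to the right of $t_l$. All other members of $\mathcal F_l$ contain $t_l$. Every member of $\mathcal F_{l+1}$ has a member of $\mathcal F_l$ strictly to its left, and the two full dilations are then disjoint as well. A member of $\mathcal F_{d+1}$ would thus produce $d+1$ disjoint dilations. So $\mathcal F_{d+1}$ is empty, and the dilation of every heavy interval contains a probe.

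If $I$ is heavy, so is a slightly shorter concentric interval, and a probe in its dilation violates \eqref{unresolved} for $I$. Therefore $\nu(I)\le\omega$ whenever $I$ is unresolved by all probes. Use \eqref{small} below $\varepsilon_0$ and \eqref{large} above it:
\begin{align*}
\Psi(DX_I)-\Psi(X)&=\int_0^\infty L(\varepsilon)\varepsilon^{\kappa-1}d\varepsilon\\
&\le\frac{\varepsilon_0^\kappa}{\kappa}\log(\gamma\omega)+\frac{n\gamma w\,\varepsilon_0^{\kappa-1}}{1-\kappa}.
\end{align*}
This is nonpositive by \eqref{kappa}.
\eproof

The third lemma turns this step into a tracking rule. The rule needs no prior bound on the initial state or on the transient of the tracked agent.

\begin{lemma}\label{lem-track}
Let $0<\rho<r$. Suppose that $M(\rho)<\Lambda$ and that all eigenvalues of modulus greater than $\rho$ are observable. There is a strategy for \eqref{probe} such that, for every $r$-regular sequence $y$ and all admissible weights,
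\[
t_l[k]-y[k]=O(r^k),\quad l=1,\dots,d.
\]
The constant does not depend on the weights.
\end{lemma}

\noindent{\it Proof:}
Write $y$ as in \eqref{signal}. Let $\beta^*\ge1$ be a bound, unknown to the strategy, on $\|\theta\|$ and $\sup_kr^{-k}|v[k]|$. The interval $J[k]=\bigcap_lJ(m_l[k],t_l[k])$ contains $y[k]$. Define the compact convex sets
\[
X_k(\beta)=\{F^k\theta':\ \|\theta'\|\le\beta,\ \dist(c^\T F^j\theta',J[j])\le\beta r^j\text{ for all }j<k\}.
\]
Let $\beta_k$ be the least number in $\{1,2,4,\dots\}$ for which $X_k(\beta_k)$ is nonempty. The strategy takes the probes of Lemma~\ref{lem-step} for the body
\[
Y_k=X_k(2\beta_k)+s_k\Ball,\quad s_k=2\beta_kr^k .
\]
This is a Borel rule, since the infima in the greedy selection can be taken over heavy intervals with rational endpoints.

As $F^k\theta\in X_k(\beta^*)$, the nondecreasing sequence $\beta_k$ is bounded by $2\beta^*$. The constraints defining $X_k(\beta)$ are jointly convex in $(\theta',\beta)$. Hence the homothety of ratio $\beta_k/(4\beta^*-\beta_k)$ about a point of $X_k(\beta_k)$ maps $X_k(4\beta^*)$ into $X_k(2\beta_k)$. Consequently,
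\begin{align}\label{zoom}
\diam X_k(4\beta^*)\le4\beta^*\diam X_k(2\beta_k).
\end{align}

Put $V_k=r^{-\kappa k}\Psi(X_k(2\beta_k))$, and suppose first that $\beta_{k+1}=\beta_k$. Each $x\in X_k(2\beta_k)$ with $\dist(c^\T x,J[k])\le s_k$ is within distance $s_k$ of $(Y_k)_I$, where $I=J[k]\cap c^\T Y_k$. Thus
\[
X_{k+1}(2\beta_{k+1})\subset\rho Q\big(D(Y_k)_I+\gamma s_k\Ball\big).
\]
The interval $I$ is nonempty and unresolved by all probes. Lemma~\ref{lem-step} and two applications of \eqref{subadd} give
\[
V_{k+1}\le(\rho/r)^\kappa\big(V_k+(1+\gamma^\kappa)(4\beta^*)^\kappa\Psi(\Ball)\big).
\]
If instead $\beta_{k+1}>\beta_k$, use $X_{k+1}(2\beta_{k+1})\subset FX_k(4\beta^*)$ and \eqref{zoom}. They bound $V_{k+1}$ by a constant multiple of $V_k$. This case occurs at most $\log_2(2\beta^*)$ times.

It follows that $V_k$ is bounded independently of the weights, and \eqref{zoom} gives $\diam X_k(4\beta^*)=O(r^k)$. The set $X_k(4\beta^*)$ contains both $F^k\theta$ and $X_k(2\beta_k)$. Since the probes lie in $c^\T Y_k$, the claim follows.
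\eproof

\begin{theorem}\label{thm-main}
Consider the MAS \eqref{agent}--\eqref{weights} on a leader-following graph $G$ under Assumption~\ref{ass}. Structural consensus is achieved, with exponential convergence, by a local protocol if $M<1+1/\delta$, and by a relaying protocol if
\begin{align}\label{maincond}
M<1+\frac{d(G)}{\delta}.
\end{align}
\end{theorem}

\noindent{\it Proof:}
Take $d=1$ in the first case and $d=d(G)$ in the second. Choose $r_0<\rho<r<1$ with $M(\rho)<\Lambda$.

In the first case, each follower applies Lemma~\ref{lem-track} and \eqref{input} to its parent in a spanning tree. If the parent's output is $y_1[k]+O(r^k)$, then it is $r$-regular, and the follower's output is $y_1[k]+O(r^k)$ too. Induction along the tree and \eqref{error} give $e_i[k]=O(r^k)$.

In the second case, consider the strongly connected components of the follower graph that receive no edge from another follower. Such a component equals $\mathcal U_i$ for each of its members, so it contains at least $d$ out-neighbors of the leader. Select $d$ of them. They share their messages from the leader, run the strategy of Lemma~\ref{lem-track}, and place their outputs at its $d$ probes. For every other follower $i$, the set $\mathcal U_i$ contains one of these components. So $i$ can compute the first probe of that component and place its own output there. All outputs are then $y_1[k]+O(r^k)$, and \eqref{error} applies again.
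\eproof

\begin{remark}
The orthogonal factor $Q$ plays no role in the analysis. This is why no condition is needed on the arguments of the eigenvalues or on the Jordan structure. The protocol stores past messages and evaluates volumes, and no bound on its computational cost is claimed.
\end{remark}

\subsection{Limits of All Protocols}

\begin{theorem}\label{thm-converse}
Consider the MAS \eqref{agent}--\eqref{weights} on a leader-following graph $G$ under Assumption~\ref{ass}. Let $d=d(G)$, and let $A$ have $n\ge1$ eigenvalues of modulus greater than one, counted with multiplicity. No local or relaying protocol achieves structural consensus if $M\ge\Gamma=\min\{\Gamma_1,\Gamma_2\}$, where
\[
\Gamma_1=2\Big(\frac{1+\delta}{2\delta}\Big)^n+\frac{d-1}{\delta^n},\qquad
\Gamma_2=\mathrm e\,d\Big(1+\frac1\delta\Big).
\]
\end{theorem}

\noindent{\it Proof:}
Put $\eta=2\delta/(1+\delta)=1-1/R$. We first claim that, for every convex body $X\subset\mathbb R^n$ and any $d$ probes, some interval $I$ with $\mu_0(I)\ge1/\Gamma$ is unresolved by all probes.

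For $\Gamma_1$, move each probe outside $H=c^\T X$ to the nearest endpoint of $H$. This only makes \eqref{unresolved} harder to satisfy for $I\subset H$. The probes now cut $H$ into two end pieces and $d-1$ inner pieces, possibly degenerate. In an inner piece, take the concentric subinterval of relative length $\delta$. In an end piece, take the outermost subinterval of relative length $\eta$. All these subintervals satisfy \eqref{unresolved} for every probe. A subinterval of relative length $\alpha$ carries at least $\alpha^n$ times the mass of its piece, because a homothety of ratio $\alpha$ maps the part of $X$ over the piece into the part over the subinterval. If all their masses were less than $1/\Gamma_1$, the total mass would be less than one.

For $\Gamma_2$, group the points of the line by their nearest probe and by the side on which they lie. One of these at most $2d$ intervals has mass at least $1/(2d)$. Call its closure $Z$ and its probe $t$. Let $S$ be the survival function of $|y-t|$ under $\mu_0$ conditioned on $Z$. Choose $s$ with $S(s)=R^{-1/(R-1)}\ge1/\mathrm e$. By \eqref{survival}, $S(s)-S(Rs)\ge\eta/\mathrm e$. So $I=\{y\in Z:\ s\le|y-t|\le Rs\}$ has mass at least $\eta/(2\mathrm e d)=1/\Gamma_2$. It is unresolved by $t$, and hence by the other probes, which are no closer to its center. The claim is proved.

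Now fix a protocol and a follower $i$ attaining the minimum in \eqref{index}. Start all followers at zero, and put weight one on all edges between followers. The states in $\mathcal U_i$ at time $k$ are then functions of the earlier messages on the $d$ edges from the leader into $\mathcal U_i$. The outputs at the ends of these edges act as $d$ probes.

Use Lemma~\ref{lem-normal} with $\rho=1$, and start the leader at $\theta\in\Theta_0=\Ball$ in the unstable subspace. Suppose that all points of a convex body $\Theta_k$ can produce the same messages before time $k$. These messages fix the probes at time $k$. Apply the claim to $F^k\Theta_k$, and let
\[
\Theta_{k+1}=\{\theta\in\Theta_k:\ c^\T F^k\theta\in I\}.
\]
As $I$ is unresolved, all points of $\Theta_{k+1}$ can produce the same messages at time $k$ as well. Moreover, $\vol\Theta_{k+1}\ge\vol\Theta_k/\Gamma$.

Pick $\theta\in\bigcap_k\Theta_k$, together with weights that produce these messages. Let $w_k$ be the length of $c^\T F^k\Theta_k$. The density bound shows that the interval $I$ chosen at time $k$ has length at least $w_k/(n\Gamma)$. By \eqref{unresolved}, the distance from $y_1[k]$ to each probe is at least $(1/\delta-1)w_k/(2n\Gamma)$. Consensus would therefore force $w_k\to0$. Observability, applied to the times $k,\dots,k+n-1$, would then give $\diam(F^k\Theta_{k+n})\to0$. This is impossible, since
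\[
\vol(F^k\Theta_{k+n})\ge(M/\Gamma)^k\,\Gamma^{-n}\vol\Ball\ge\Gamma^{-n}\vol\Ball .
\]
\eproof

We have $\Gamma_1=\Lambda$ for $n=1$, and $\Gamma_1\to d+1$ as $\delta\to1$ for every $n$. Also, $\Gamma_2<2\mathrm e\Lambda$ and $\Lambda>d+1$. Theorems~\ref{thm-main} and \ref{thm-converse} thus have the following consequences.

\begin{corollary}\label{cor}
Consider the MAS \eqref{agent}--\eqref{weights} on a leader-following graph $G$ under Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] If $A$ has exactly one eigenvalue of modulus greater than one, counted with multiplicity, then a relaying protocol can achieve structural consensus if and only if \eqref{maincond} holds. When $d(G)=1$, the same is true of local protocols.
\item[(ii)] For arbitrary $A$, the condition $M<2\mathrm e\,(1+d(G)/\delta)$ is necessary.
\item[(iii)] For arbitrary $A$, every $\delta\in(0,1)$ admits a relaying protocol that achieves structural consensus if and only if $M\le d(G)+1$.
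\end{enumerate}
\end{corollary}

\section{Cryptographic Implementation}\label{sec-crypto}

The protocols of Theorems~\ref{thm-linear} and \ref{thm-main} use the scalar Paillier exchange of \cite{fang2022}, whatever the order of the agents. Algorithm~\ref{alg} describes one edge, from Bob to Alice, with $\mathcal E_A$ denoting encryption under Alice's key. As in \cite{fang2022}, plaintexts and weights are treated as exact real numbers. Rounding, and attacks that exploit an integer encoding, are outside the model.

\begin{algorithm}[ht]
\caption{Encrypted exchange and update on an edge used by the protocol}\label{alg}
\textbf{Preparation} (Alice): Publish a public key. At time $0$, exchange no output and apply \eqref{input} with the first probe $t_A[1]$, which depends on no data.\\
For each $k\ge1$:\\
\textbf{Step 1} (Alice): Send $\mathcal E_A(-t_A[k])$ to Bob.\\
\textbf{Step 2} (Bob): Draw a weight $a\in[1-\delta,1+\delta]$ and return a rerandomization of $\big(\mathcal E_A(y_B[k])\cdot\mathcal E_A(-t_A[k])\big)^a$. If Bob is a follower, then $y_B[k]=t_B[k]$.\\
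\textbf{Step 3} (Alice): Decrypt $m_{AB}[k]=a\,(y_B[k]-t_A[k])$. In the relaying protocol, forward the leader's messages under the recipients' keys.\\
\textbf{Step 4} (Alice): Compute $t_A[k+1]$ from the messages and apply \eqref{input}.
\end{algorithm}

As in a distributed observer \cite{suhuang}, the transmitted quantities are separated from the followers' own states. This settles their privacy.

\begin{theorem}\label{thm-followers}
Let a protocol of Theorem~\ref{thm-linear} or \ref{thm-main} be implemented by Algorithm~\ref{alg}. Changing the initial state of a follower who obeys the algorithm changes no transmitted message, even if other agents deviate, provided that they observe this follower only through the network.
\end{theorem}

\noindent{\it Proof:}
What the follower sends is determined by its random choices, its probes and the messages it has received. Its probes are functions of these messages, and its state is used only in \eqref{input}. With all random choices fixed, induction over the transmissions proves the claim.
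\eproof

The leader's output does enter the messages, and only the weights conceal it from its neighbors. The next theorem describes what they achieve. Put $T=\log R$. The \emph{log-uniform} law has density $1/(Ta)$ on $[1-\delta,1+\delta]$.

\begin{theorem}\label{thm-privacy}
Let $(K,A)$ be observable, let $\lambda\ne0$ be an eigenvalue of $A$, and let $d$ colluding neighbors probe the leader as in \eqref{probe}, in exact real arithmetic.
\begin{enumerate}
\item[(i)] If $M(|\lambda|)<1+d/\delta$, the mode $\lambda$ is disclosed.
\item[(ii)] If $M(|\lambda|)>\bar\Lambda=(d+1)(1+4d/T)^{2d}$, the mode $\lambda$ is protected by independent log-uniform weights.
\end{enumerate}
Consequently, the mode $\lambda$ can be protected by some $\delta\in(0,1)$ and some law of the weights if and only if $M(|\lambda|)>d+1$.
\end{theorem}

\noindent{\it Proof:}
The last statement follows from (i) and (ii), since $1+d/\delta>d+1$ and $\bar\Lambda\to d+1$ as $\delta\to1$.

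For (i), choose $\rho<r<|\lambda|$ with $M(\rho)<1+d/\delta$, and use Lemma~\ref{lem-track}. By observability, $n_x$ consecutive probes determine $A^kx_1[0]$ up to $O(r^k)$. Project on the real generalized eigenspace of $\lambda$ and apply $A^{-k}$ there. The result converges to $x^\lambda$.

For (ii), choose $\rho>|\lambda|$ such that $\gamma=M(\rho)>\bar\Lambda$ and no eigenvalue has modulus in $(|\lambda|,\rho]$. By Lemma~\ref{lem-normal}, we can write $x_1[0]=(\theta,\zeta)$ and
\[
y[k]=c^\T F^k\theta+KA^k\zeta,
\]
where $\theta\in\mathbb R^n$ and $\zeta$ is the component in the modes of modulus at most $|\lambda|$. The proof has four steps.

\emph{Step 1: the conditional law.} Write $J(m)=\bigcap_lJ(m_l,t_l)$. Given a value $y$ different from the probes, the message vector $m$ has density $\mathbf 1\{y\in J(m)\}$ with respect to the scale-invariant measure
\[
\chi(dm)=\prod_{l=1}^d\frac{dm_l}{T|m_l|}.
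\]
By Bayes' rule and induction, the conditional law of the initial state is its prior law restricted to the states consistent with the messages. In particular, $y[k]=t_l[k]$ has probability zero.

In Steps 2 and 3, fix $\zeta$ and let $\theta$ be uniform on a ball. Absorb $KA^k\zeta$ into the probes, and divide the signal, probes and messages at time $k$ by $\rho^k$. Given the earlier messages, $\rho^{-k}F^k\theta$ is then uniform on a convex body $X_k$, and $X_{k+1}=QD(X_k)_J$ with $J=J(m)$. We use the notation $w,\mu_\varepsilon,L$ of Section~\ref{ssec-nonlinear} for $X_k$ and $J$, and write $\E_k$ for expectation given the earlier messages. The conditional density of $m$ with respect to $\chi$ is $\mu_0(J(m))$. Hence
\begin{align}\label{ratio}
\E_k\frac{\mu_\varepsilon(J)}{\mu_0(J)}\le\int\mu_\varepsilon(J(m))\,\chi(dm)=1 .
\end{align}

\emph{Step 2: the information in one step.} We show that
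\begin{align}\label{info}
\E_k\,\mu_0(J)^{-1/2}=\int\sqrt{\mu_0(J(m))}\,\chi(dm)\le\sqrt{\bar\Lambda}.
\end{align}
The signs of $m$ select one of at most $d+1$ intervals into which the probes cut the line. Fix such an interval $Z$ of positive mass, and let $\sigma_l$ be the median of $|y-t_l|$ under $\mu_0(\cdot\,|Z)$. By \eqref{survival}, the corresponding survival function satisfies $1-s/\sigma_l\le S(s)\le\sigma_l/s$. With $s_l=|m_l|/(1+\delta)$, the interval $J(m_l,t_l)$ requires $s_l\le|y-t_l|\le Rs_l$. Bounding a minimum by a geometric mean, we get
\[
\mu_0(J(m))\le\mu_0(Z)\prod_{l=1}^d\min\{1,Rs_l/\sigma_l,\sigma_l/s_l\}^{1/d}.
\]
Since $\int_0^\infty\min\{1,Rs/\sigma_l,\sigma_l/s\}^{1/(2d)}\,ds/s=T+4d$, the interval $Z$ contributes at most $\sqrt{\mu_0(Z)}\,(1+4d/T)^d$ to the integral. Finally, $\sum_Z\sqrt{\mu_0(Z)}\le\sqrt{d+1}$, which proves \eqref{info}.

\emph{Step 3: the body does not become thin.} For $0<\kappa<1/2$, define the dual of \eqref{psi} by
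\[
\Phi(X)=\int_0^\infty\log\frac{\vol(X+\varepsilon\Ball)}{\vol X}\;\varepsilon^{-\kappa-1}\,d\varepsilon .
\]
It is finite on convex bodies and invariant under isometries. Each chord of $X$ parallel to $c$ has length at most $w$. Extending these chords gives $\vol(X+\varepsilon\Ball)\ge(1+2\varepsilon/w)\vol X$, so $\Phi(X)$ is at least a positive constant times $w^{-\kappa}$.

In passing from $X_k$ to $X_{k+1}$, the logarithm in the integrand changes by
\[
\tilde L(\varepsilon)=L(\varepsilon)-\log(\gamma\mu_0(J)).
\]
By \eqref{small}, Jensen's inequality, \eqref{ratio} and \eqref{info},
\begin{align*}
\E_k\tilde L(\varepsilon)&\le2\log\E_k\sqrt{\frac{\mu_\varepsilon(J)+2n\varepsilon/w}{\mu_0(J)}}\\
&\le2\log\Big(1+\sqrt{2n\bar\Lambda\varepsilon/w}\Big)\le2\sqrt{2n\bar\Lambda\varepsilon/w}.
\end{align*}
By \eqref{large}, Jensen's inequality and \eqref{info},
\[
\E_k\tilde L(\varepsilon)\le n\gamma w/\varepsilon-\log(\gamma/\bar\Lambda).
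\]
Use the first bound for $\varepsilon\le w$ and the second for $\varepsilon>w$. Tonelli's theorem gives
\[
\E_k\Phi(X_{k+1})-\Phi(X_k)\le w^{-\kappa}\bigg(\frac{2\sqrt{2n\bar\Lambda}}{1/2-\kappa}+\frac{n\gamma}{1+\kappa}-\frac{\log(\gamma/\bar\Lambda)}{\kappa}\bigg).
\]
Fix $\kappa$ so small that the right side is negative. Then the lengths $w_k$ of $c^\T X_k$ satisfy $\sup_k\E w_k^{-\kappa}<\infty$. In the original variables, the density bound gives a constant $C$ such that
\begin{align}\label{anti}
\mathbb P\big(|y[k]-t_l[k]|\le s\rho^k\big)\le\E\min\{1,2ns/w_k\}\le Cs^\kappa
\end{align}
for all $k$, $l$ and $s>0$.

\emph{Step 4: nearby states remain consistent.} Choose $|\lambda|<\rho_1<\rho_2<\rho$. By \eqref{anti} and the Borel--Cantelli lemma, almost surely there is $b>0$ with $|y[k]-t_l[k]|\ge b\rho_2^k$ for all $k,l$. By the same lemma, after decreasing $b$, every $a_l[k]$ is at distance at least $b/(k+1)^2$ from $1\pm\delta$. Replacing $\zeta$ by $\zeta+\zeta'$ changes $y[k]$ by $O(\rho_1^k\|\zeta'\|)$. The same messages are then produced by the weights
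\[
a_l[k]\,\frac{y[k]-t_l[k]}{y[k]-t_l[k]+KA^k\zeta'} .
\]
For small $\|\zeta'\|$, these differ from $a_l[k]$ by $O((\rho_1/\rho_2)^k\|\zeta'\|)$, and so they are admissible for all $k$ at once.

Thus, almost surely, the set $\mathcal Z$ of values of $\zeta$ consistent with $\theta$ and all messages contains a neighborhood of the true value. Since $\zeta$ and the ball were arbitrary, Fubini's theorem extends this to every prior with a density. The true value lies almost surely in the support of the prior of $\zeta$ given $\theta$, so $\mathcal Z$ has positive mass under that prior. By Step 1 and martingale convergence, the conditional law of $\zeta$ given $\theta$ and all messages is this prior restricted to $\mathcal Z$. It has a density. Averaging over $\theta$ and projecting on $x^\lambda$ preserve this property.
\eproof

\begin{remark}
A nonzero mode of largest modulus has $M(|\lambda|)=1$ and is always disclosed. In particular, the weights cannot protect a single or double integrator leader. Part (i) also applies to a first order follower Bob who runs the static law of \cite{fang2022}, listens only to Alice, and answers her requests. If Alice keeps her weight constant, Bob's state is a geometric sequence plus a term that she knows. By steering her own output she recovers his initial state, although she always has fewer equations than unknowns.
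\end{remark}

\section{Examples}\label{sec-examples}

Consider a leader and three followers on a directed cycle, with $\delta=1/2$. The index $d(G)$ is the number of followers that listen to the leader. Table~\ref{tab} gives the exact conditions for scalar agents $x_i[k+1]=\lambda x_i[k]+u_i[k]$. It also gives rates for the second order agents of \cite{fang2022} with $K=(1,1)$, for which $r_0=0$ and $M(r)=r^{-2}$. By Remark~\ref{rem-rate}, the linear rate is optimal among linear protocols and the other rates are achievable. So nonlinear protocols are strictly faster even for these agents.

\begin{table}[ht]
\caption{Three followers on a directed cycle, $\delta=1/2$.}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Protocol & Scalar agents & Second order agents\\
\hline
Linear, any $d(G)$ & $|\lambda|<2$ & $r>1/\sqrt2$\\
\hline
Nonlinear local, $d(G)=1$ & $|\lambda|<3$ & $r>1/\sqrt3$\\
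\hline
Nonlinear relaying, $d(G)=2$ & $|\lambda|<5$ & $r>1/\sqrt5$\\
\hline
Nonlinear relaying, $d(G)=3$ & $|\lambda|<7$ & $r>1/\sqrt7$\\
\hline
\end{tabular}
\end{table}

The second example shows that the restriction to one unstable mode in Corollary~\ref{cor}(i) cannot be removed. Take one follower, $\delta=1/5$ and
\[
A=\begin{bmatrix}4&7\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad K=\begin{bmatrix}1&0\end{bmatrix}.
\]
The eigenvalues are $2\pm\sqrt{11}$, so $M=7>6=1+1/\delta$. The leader's output satisfies $y[k+2]=4y[k+1]+7y[k]$. After two messages, $4y[k+1]$ and $7y[k]$ are confined to known bounded intervals. Let $S$ be the sum of their half-lengths, and probe at the sum $t$ of their centers. The message gives the sign of $y[k+2]-t$ and a number $s\in[0,S]$ with $s\le|y[k+2]-t|\le\min\{3s/2,S\}$. It also confines $4y[k+1]$ to an interval of length at most $S-s$. The next value of $S$ is therefore at most
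\[
\min\{s,2(S-s)\}+\tfrac78(S-s)\le\tfrac{23}{24}S .
\]
Structural consensus is thus achieved. It is impossible for the scalar agent with $\lambda=7$, which has the same $M$.

Finally, consider an observable leader with eigenvalues $1,1,1/3$, such as a vehicle with an actuator lag. Here $M=1$, so structural consensus is achievable for every $\delta$, and $M(1/3)=9$. The lag mode is disclosed to a single neighbor if $\delta<1/8$, and to eight colluding neighbors for every $\delta$. For $\delta=0.95$ and $d=1$ we have $\bar\Lambda\approx8.75$, so log-uniform weights protect it from a single neighbor.

\section{Conclusion}\label{sec-conclusion}

For single-input linear agents with a minimum-phase output of relative degree one, linear protocols achieve structural consensus on a leader-following graph exactly when $M<1/\delta$. Nonlinear relaying protocols achieve it whenever $M<1+d(G)/\delta$, and this constant is the best possible on every such graph. In exact arithmetic, random weights can protect a nonzero mode $\lambda$ of an observable leader from $d$ probing neighbors exactly when $M(|\lambda|)>d+1$. Three questions are left open: the exact threshold at a fixed $\delta$ for several unstable modes, the exact threshold for local protocols when $d(G)>1$, and the effect of integer encoding on privacy.

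\end{document}
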